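\documentclass[reprint,aps,pra]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\CW}{{\rm CW}}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{An elementary proof that highly-entangled, highly-doped states can be cross-device verified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Denzler, Varona, Guaita and Carrasco. The theorem says that real Clifford rotations of the $W$-state can have extensive entanglement and need linearly many $T$-gates to approximate, and that two distant parties can nevertheless estimate their overlaps efficiently by Bell sampling. Our proof uses one inequality of plane geometry and one count of the bits flipped by a Pauli operator. These replace the imported performance bound, the cumulative distribution functions, the Haar integration and the binomial tail estimate of the original argument. Robustness to preparation errors follows from the same inequality. We also obtain a smaller sample complexity and an explicit highly entangled family.
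\end{abstract}
\maketitle

\section{Introduction}
A natural test of two quantum devices is to have them prepare the same state and compare the results~\cite{El20}. Without a quantum link, this means estimating $\tr(\rho\sigma)$ from local measurements and classical messages, which in general takes exponentially many copies~\cite{ALL22}. Hinsche {\em et al.}~\cite{HIJLEC24} proposed a protocol based on Pauli sampling that is efficient on suitably structured inputs. Denzler, Varona, Guaita and Carrasco~\cite{DVGC25} then showed that its version for real states, rDIPE, works on a class CW of states that cannot be handled by learning a matrix product state (MPS) or a circuit with few non-Clifford gates.

Their main result has three parts, each proved with different tools. Efficiency is derived from a performance bound adapted from Ref.~\cite{HIJLEC24}. That bound cuts off the Pauli operators with small expectation values and controls them through a cumulative distribution function (CDF). High entanglement is obtained by averaging over the real Clifford group, using its $2$-design property and the commutant of the orthogonal group. High doping comes from comparing the number of stabilizers with a binomial tail. The extension to noisy inputs needs two further lemmas, on the continuity of Pauli distributions and of their CDFs.

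In this work, we prove all three parts and the noisy extension without these tools, for the same protocol and the same states. The main observation is that no cutoff is needed. The estimator is sensitive to errors only where its denominator is small, and that denominator is proportional to the probability of being sampled. The bias is therefore controlled by an $\ell_1$-norm of Pauli coefficients. A single elementary estimate on the $W$-state bounds this norm and also gives the entanglement and doping statements. Beyond textbook linear algebra and probability, the only result we quote is Hoeffding's inequality.

Several ingredients have precedents. The estimator, and the plan of comparing it with its value at the exact expectations, are from Ref.~\cite{HIJLEC24}. Offsetting a small denominator by a small sampling probability is familiar from direct fidelity estimation~\cite{FL11,DL11}, where one state is known. Fawzi, Oufkir and Salzmann~\cite{FOS24} bound the cost of that task by the same $\ell_1$-norm, which is the stabilizer norm of Ref.~\cite{Ca11}. Bounding the $T$-count through stabilizers is standard~\cite{BCHK20}, and we share this first step with Ref.~\cite{DVGC25}. Luo and Li~\cite{LL26} prove a linear $T$-count bound for $W$-states at every constant error, by counting the weight-one strings fixed by the diagonal stabilizers and then estimating the contribution of the non-diagonal ones. Our doping argument is a shortcut through theirs: at small error, no non-diagonal stabilizer can occur.

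\section{The ${\rm rDIPE}$ algorithm and its bias}
Throughout, $P$ ranges over the $4^n$ Pauli strings on $n$ qubits, $\langle P\rangle_M=\tr(PM)$, and $\|M\|_{\rm tr}=\tr|M|$. Orthogonality of the Pauli strings gives
\begin{equation}\label{eq:parseval}
2^{-n}\sum_P\langle P\rangle_M\langle P\rangle_{M'}=\tr(MM')\,.
\end{equation}
Let $q_\rho(P)$ be the probability of outcome $P$ when $\rho\otimes\rho$ is measured in the Bell basis $\ket{\Phi_P}=2^{-n/2}\sum_y\ket y\otimes P\ket y$. For $\rho=\ket\psi\bra\psi$, this outcome has amplitude $2^{-n/2}\psi^{\mathsf T}P\psi$. Hence, as in Ref.~\cite{Mo17},
\begin{equation}\label{eq:bell}
q_\rho(P)=2^{-n}\langle P\rangle_\rho^2\qquad\text{for real pure }\rho\,.
\end{equation}

The protocol rDIPE (Algorithm~1 of Ref.~\cite{DVGC25}) estimates ${\rm c}(\rho,\sigma)=\tr(\rho\sigma)/\sqrt{\tr\rho^2\tr\sigma^2}$, which equals $\tr(\rho\sigma)$ for pure states. It runs $N_1$ independent rounds of the following steps.
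\begin{enumerate}
\item A fair coin selects Alice or Bob, who makes a Bell measurement on two copies and announces the outcome $P$. Thus $P$ has distribution $q=(q_\rho+q_\sigma)/2$.
\item Alice and Bob each measure $P$ on $N_2$ fresh copies of their state, obtaining empirical means $\alpha$ and $\beta$.
\item They record $g(\hat z_P)$, where
\[
\hat z_P=\frac{\alpha}{\sqrt{\tr\rho^2}}+\frac{i\beta}{\sqrt{\tr\sigma^2}}\,,\quad g(u+iv)=\frac{2uv}{u^2+v^2}\,.
\]
\end{enumerate}
The output $f=f(\rho,\sigma,N_1,N_2)$ is the average of the recorded values. We set $g(0)=0$ and, as in Ref.~\cite{DVGC25}, take the purities to be known.

\begin{defi}[Efficiency~\cite{DVGC25}]\label{def:eff}
The protocol is efficient on a class of states if some $N_1,N_2={\rm poly}(n,1/\epsilon,\delta)$ guarantee
\begin{equation}\label{eq:eff}
\mathbb P\{|f-{\rm c}(\rho,\sigma)|>\epsilon\}<e^{-\delta}
\end{equation}
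for all $\epsilon,\delta>0$ and all $n$-qubit states $\rho,\sigma$ in the class.
\end{defi}

On any input, $f$ is an average of $N_1$ independent variables in $[-1,1]$. Hoeffding's inequality~\cite{Ho63} therefore gives
\begin{equation}\label{eq:hoeffding}
\mathbb P\{|f-\E f|>\epsilon/2\}\le2e^{-N_1\epsilon^2/8}<e^{-\delta}
\end{equation}
once $N_1\ge8(\delta+1)/\epsilon^2$. It remains to control the bias, which the next lemma does.

\begin{lemma}\label{lem:bias}
Let $\rho,\sigma$ be real pure states, $q=(q_\rho+q_\sigma)/2$ and $z_P=\langle P\rangle_\rho+i\langle P\rangle_\sigma$. For any integrable complex random variables $\hat z_P$,
\begin{multline}\label{eq:bias}
\Big|\sum_Pq(P)\,\E g(\hat z_P)-\tr(\rho\sigma)\Big|\\
\le2^{-n}\sum_P|z_P|\;\E|\hat z_P-z_P|\,.
\end{multline}
\end{lemma}

\begin{proof}
In polar coordinates, $g(re^{i\theta})=\sin2\theta$, where we take $\theta=0$ at the origin. If $z,\hat z$ have arguments $\theta,\hat\theta$, then
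\begin{equation}\label{eq:plane}
|z|\,|g(\hat z)-g(z)|\le2|z|\,|\sin(\hat\theta-\theta)|\le2|\hat z-z|\,.
\end{equation}
The first step uses $\sin2\hat\theta-\sin2\theta=2\cos(\hat\theta+\theta)\sin(\hat\theta-\theta)$. The second holds because $|z||\sin(\hat\theta-\theta)|$ is the distance from $z$ to the line $\mathbb Re^{i\hat\theta}$, which contains $\hat z$.

By Eq.~\eqref{eq:bell}, $q(P)=|z_P|^2/2^{n+1}$. Hence $\sum_Pq(P)g(z_P)=\tr(\rho\sigma)$ by Eq.~\eqref{eq:parseval}, while Eq.~\eqref{eq:plane} gives
\[
q(P)\,|g(\hat z_P)-g(z_P)|\le2^{-n}|z_P|\,|\hat z_P-z_P|\,.
\]
Take expectations and sum over $P$.
\end{proof}

\section{The ${\rm CW}$ family of states}
We now prove the main result of Ref.~\cite{DVGC25}. It consists of Propositions~\ref{prop:eff}--\ref{prop:doping}, which we number as they are numbered there. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb F_2^n$.

\begin{defi}[\cite{DVGC25}]
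The class $\CW(n)$ consists of the states $C\ket{W_n}$, with $C$ a real Clifford unitary and $\ket{W_n}=n^{-1/2}\sum_{j=1}^n\ket{e_j}$.
\end{defi}

Up to a phase, a Pauli string $P$ sends each basis state $\ket y$ to $\ket{y+x}$, where $x\in\mathbb F_2^n$ marks the factors $X$ and $Y$ of $P$. Call $x$ the {\em flip pattern} of $P$. Expanding $\ket{W_n}$ on both sides gives
\begin{equation}\label{eq:flip}
|\bra{W_n}P\ket{W_n}|\le w(x):=\frac{|\{(j,k):e_j+e_k=x\}|}{n}\,.
\end{equation}
Counting ordered pairs, we have
\begin{equation}\label{eq:w}
\sum_xw(x)=n\,,\quad w(0)=1\,,\quad w(x)\le\frac2n\ \text{ for }x\ne0\,.
\end{equation}
These are the only bounds on Pauli expectations that we need. We begin with efficiency.

\begin{prop}\label{prop:eff}
The protocol ${\rm rDIPE}$ is efficient on $\CW$. Explicitly, Eq.~\eqref{eq:eff} holds for all $\rho,\sigma\in\CW(n)$ if $N_1\ge8(\delta+1)/\epsilon^2$ and $N_2\ge32n^2/\epsilon^2$.
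\end{prop}

\begin{proof}
Clifford unitaries permute the Pauli strings up to sign, and each flip pattern belongs to $2^n$ strings. So $2^{-n}\sum_P|\langle P\rangle_\rho|\le\sum_xw(x)=n$. The same holds for $\sigma$, and therefore
\begin{equation}\label{eq:l1}
2^{-n}\sum_P|z_P|\le2n\,.
\end{equation}
Given $P$, the real and imaginary parts of $\hat z_P$ are each an average of $N_2$ independent signs, and $\E\hat z_P=z_P$. Thus $\E|\hat z_P-z_P|\le(\E|\hat z_P-z_P|^2)^{1/2}\le\sqrt{2/N_2}$. Lemma~\ref{lem:bias} now gives
\[
|\E f-\tr(\rho\sigma)|\le2n\sqrt{2/N_2}\le\epsilon/2\,,
\]
and Eq.~\eqref{eq:hoeffding} completes the proof.
\end{proof}

Next, the usual circuit for preparing Bell pairs turns $\ket{W_n}$ into a highly entangled state. Write $S_2(\omega)=-\log_2\tr\omega^2$, and let $\tr_{n/2}$ be the trace over the first $\lceil n/2\rceil$ qubits.

\begin{prop}\label{prop:ent}
There are a constant $c>0$ and states $\rho_n\in\CW(n)$ with $S_2(\tr_{n/2}\rho_n)\ge cn$ for all $n\ge2$. Their fidelity with any family of MPS of polynomial bond dimension tends to zero.
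\end{prop}

\begin{proof}
Put $m=\lfloor n/2\rfloor$ and $j'=n-m+j$. Let $C$ apply, for each $j\le m$, a Hadamard gate to qubit $j$ and then a CNOT from $j$ to $j'$. This real Clifford unitary satisfies
\[
C^\dagger X_{j'}C=X_{j'}\,,\qquad C^\dagger Z_{j'}C=X_jZ_{j'}\,.
\]
The $2m$ operators on the right have linearly independent flip patterns $e_{j'}$ and $e_j$. So, as $P$ runs over the Pauli strings on the last $m$ qubits, the operators $C^\dagger PC$ have distinct flip patterns. Let $\rho_n$ be the state $C\ket{W_n}$ and $\omega=\tr_{n/2}\rho_n$. By Eqs.~\eqref{eq:parseval}, \eqref{eq:flip} and~\eqref{eq:w},
\[
2^m\tr\omega^2=\sum_P\langle P\rangle_\omega^2\le\sum_xw(x)^2\le1+\frac2n\cdot n=3\,.
\]
Thus $S_2(\omega)\ge\lfloor n/2\rfloor-\log_23$, which grows linearly and is positive for $n\ge4$. For $n=2,3$, take instead $\ket{W_n}$ itself, which is entangled across the cut. This proves the first claim.

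Now let $\ket\phi$ have Schmidt rank $\chi$ across the cut, and let $\Pi$ project onto the support of its marginal on the last $m$ qubits. By Cauchy--Schwarz, $\bra\phi\rho_n\ket\phi\le\tr(\Pi\omega)\le\sqrt{\chi\,2^{-cn}}$. For an MPS, $\chi$ is at most the square of the bond dimension, which proves the second claim.
\end{proof}

Finally, call a state {\em $t$-doped} if it is obtained from $\ket{0^n}$ by Clifford gates and at most $t$ $T$-gates. The condition $n\ge3$ below is implicit in Ref.~\cite{DVGC25}. It is necessary, because $\ket{W_1}$ and $\ket{W_2}$ are stabilizer states.

\begin{prop}\label{prop:doping}
Let $n\ge3$ and $\rho\in\CW(n)$. If $\rho'$ is $t$-doped and $\|\rho-\rho'\|_{\rm tr}<1/4$, then $t>7n/8-1$. In particular, $t>n/4$.
\end{prop}

\begin{proof}
After applying a Clifford unitary to both states, we may assume $\rho=\ket{W_n}\bra{W_n}$. The vector $\ket{0^n}$ is stabilized by a group of $2^n$ signed Pauli strings. A Clifford gate conjugates such a group to one of the same size. A $T$-gate commutes with the elements that do not flip its qubit, and these form a subgroup of index at most two. So $\rho'$ has at least $n-t$ independent stabilizers.

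Each such stabilizer $Q$ has $\langle Q\rangle_{\rho'}=1$, hence $\langle Q\rangle_\rho>3/4>2/n$. By Eqs.~\eqref{eq:flip} and~\eqref{eq:w}, $Q$ flips no qubit. It is then a signed product of $Z$'s, and imposes a parity constraint on the basis strings occurring in $\rho'$. These strings therefore lie in an affine subspace $V\subseteq\mathbb F_2^n$ of dimension at most $t$.

The points $e_1,\dots,e_n$ are affinely independent, so at most $t+1$ of them lie in $V$. A computational basis measurement thus lands in $V$ with probability $1$ for $\rho'$, and at most $(t+1)/n$ for $\rho$. Hence $1-(t+1)/n\le\|\rho-\rho'\|_{\rm tr}/2<1/8$.
\end{proof}

The same proof covers arbitrary non-Clifford gates on $\ell$ qubits, with $2\ell t$ in place of $t$, since the stabilizers acting trivially on those qubits form a subgroup of index at most $4^\ell$.

\section{Robustness}
Lemma~\ref{lem:bias} does not require $\hat z_P$ to be unbiased. It therefore handles preparation errors in the same way as shot noise, and we never need the Pauli distribution of a noisy state. In Appendix~\ref{app:robust} we deduce the following.

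\begin{prop}\label{prop:robust}
Let $\rho,\sigma\in\CW(n)$, and let $\rho',\sigma'$ be any states, possibly mixed or complex, with $\|\rho-\rho'\|_{\rm tr}\le\tau$ and $\|\sigma-\sigma'\|_{\rm tr}\le\tau$. If $N_1\ge8(\delta+1)/\epsilon^2$ and $N_2\ge64n^2/\epsilon^2$, then
\[
\mathbb P\{|f(\rho',\sigma',N_1,N_2)-{\rm c}(\rho',\sigma')|>\epsilon+10\tau\}<e^{-\delta}\,.
\]
\end{prop}

Taking $\epsilon=\tau$ gives the robustness statement of Ref.~\cite{DVGC25}, with error $11\tau$ in place of $29\tau$.

\section{Conclusions}
We have derived the efficiency, entanglement, doping and robustness properties of CW from the two elementary bounds~\eqref{eq:plane} and~\eqref{eq:flip}. The shorter route also saves samples. Since only the mean error of a round matters, no union bound over rounds is needed, and $N_2=O(n^2/\epsilon^2)$ suffices at every confidence level. The bound used in Ref.~\cite{DVGC25} calls for $N_2$ of order $\max\{n^4,\epsilon^{-4}\}(\delta+\log N_1)$, with $N_1$ of the same order as here.

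Ref.~\cite{DVGC25} remarks that $\ket{W_n}$ can be replaced by other sparse superpositions. For any real state $\sum_yc_y\ket y$ with $s$ nonzero amplitudes, the analogue of Eq.~\eqref{eq:flip} holds with $w(x)=\sum_y|c_yc_{y+x}|$. Cauchy--Schwarz gives $w\le1$ and $\sum_xw(x)\le s$. Propositions~\ref{prop:eff} and~\ref{prop:robust} therefore hold for real Clifford rotations of such states, with $s$ in place of $n$ in $N_2$, and the circuit of Proposition~\ref{prop:ent} gives $S_2\ge\lfloor n/2\rfloor-\log_2s$. No lower bound on the nonzero amplitudes or Pauli expectations is required. High doping does depend on the superposition, as the GHZ state shows.

\appendix
\section{Robustness of ${\rm rDIPE}$}\label{app:robust}
Here we prove Proposition~\ref{prop:robust}. Since $|f-{\rm c}|\le2$ always, we may assume $\tau<1/5$. Let $\|\cdot\|_2\le\|\cdot\|_{\rm tr}$ be the Hilbert--Schmidt norm, and put $\tilde\rho=\rho'/\|\rho'\|_2$. From $\|\rho\|_2=1$ we get $1-\tau\le\|\rho'\|_2\le1$. Hence $\tr\rho'^2>1/2$ and
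\[
\|\tilde\rho-\rho\|_2\le(1-\|\rho'\|_2)+\|\rho'-\rho\|_2\le2\tau\,.
\]
The same holds for $\sigma'$ and $\tilde\sigma=\sigma'/\|\sigma'\|_2$. Below, $q$ and $z_P$ refer to the ideal pair $\rho,\sigma$, while $q'$, $\hat z_P$ and $f$ refer to the protocol run on $\rho',\sigma'$. The noise enters in three places.

First, the target is ${\rm c}(\rho',\sigma')=\tr(\tilde\rho\tilde\sigma)$, and Cauchy--Schwarz gives
\[
|{\rm c}(\rho',\sigma')-\tr(\rho\sigma)|\le\|\tilde\rho-\rho\|_2+\|\tilde\sigma-\sigma\|_2\le4\tau\,.
\]

Second, $\|\rho'\otimes\rho'-\rho\otimes\rho\|_{\rm tr}\le2\tau$, and likewise for $\sigma$. The Bell outcomes therefore satisfy $\sum_P|q'(P)-q(P)|\le2\tau$. As $|g|\le1$,
\[
\Big|\E f-\sum_Pq(P)\,\E g(\hat z_P)\Big|\le2\tau\,.
\]

Third, $\hat z_P$ has mean $\tilde z_P=\langle P\rangle_{\tilde\rho}+i\langle P\rangle_{\tilde\sigma}$, and $\E|\hat z_P-\tilde z_P|^2\le4/N_2$ because both purities exceed $1/2$. By Eq.~\eqref{eq:l1}, Cauchy--Schwarz and Eq.~\eqref{eq:parseval}, the right-hand side of Eq.~\eqref{eq:bias} is at most
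\begin{align*}
&2^{-n}\sum_P|z_P|\Big(\frac2{\sqrt{N_2}}+|\tilde z_P-z_P|\Big)\\
&\quad\le\frac{4n}{\sqrt{N_2}}+\sqrt2\,\big(\|\tilde\rho-\rho\|_2^2+\|\tilde\sigma-\sigma\|_2^2\big)^{1/2}\\
&\quad\le\epsilon/2+4\tau\,.
\end{align*}

Adding the three bounds gives $|\E f-{\rm c}(\rho',\sigma')|\le\epsilon/2+10\tau$, and Eq.~\eqref{eq:hoeffding} completes the proof.\hfill$\square$

\end{document}
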